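\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\AP}{\mathit{AP}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\prof}{\mathrm{prof}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\opA}{\mathbf{A}}
\newcommand{\opX}{\mathbf{X}}
\newcommand{\opU}{\mathbin{\mathbf{U}}}
\newcommand{\CTLs}{\ensuremath{\mathrm{CTL}^*}}
\newcommand{\CTLsK}{\ensuremath{\mathrm{CTL}^*\mathrm{K}}}

\title{A Direct Proof for Epistemic Protocol Synthesis\\
with Propositional Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
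Aucher, Maubert and Pinchinat proved that epistemic protocol synthesis is
decidable for propositional event models and \CTLsK{} goals, with knowledge
evaluated in the whole generated model, and that it is in
$\max(2,k+1)$-EXPTIME when knowledge operators are nested at most $k$ deep.
We give a short proof of this theorem, with the same bounds, whose only
imported result is the solution of finite parity games. It needs no
transducers, no tree automata and no determinization theorem. Knowledge is
handled by the familiar nested sets of valuations. For time, we use the fact
that among the locally consistent ways of evaluating a formula along a path,
the correct one is eventually the lexicographically least. It can therefore
be tracked by composing maps on a finite set and counting their images.
\end{abstract}

\section{Introduction}

Epistemic planning asks for a sequence of events after which a group of
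agents has some desired knowledge. In Dynamic Epistemic Logic (DEL) the
question is undecidable \cite{BA11}, but it becomes decidable when the
preconditions and postconditions of events are propositional \cite{YWL13}.
For such events, Aucher, Maubert and Pinchinat \cite{AMP14} solved the more
general problem of \emph{epistemic protocol synthesis}, which asks for a tree
of executions satisfying a formula of \CTLsK{}. Their bound is
$\max(2,k+1)$-EXPTIME for goals of knowledge depth at most $k$.

Their argument has three layers. The generated model is represented by
automata and transducers, knowledge is eliminated by a powerset construction
from the theory of uniform strategies \cite{MP12}, and the remaining \CTLs{}
game is solved by automata techniques. For planning alone there are lighter
proofs, by bounded bisimulation \cite{YWL13,BBM24} or by logic over automatic
structures \cite{DPS18}. They do not select a branching subtree; in
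\cite{DPS18}, for instance, set quantifiers range over subsets of branches.
That selection is a substantial part of the theorem, since without knowledge
operators it is already a form of \CTLs{} module checking \cite{KVW01}. The
usual solutions to problems of this kind go through tree automata or
tableaux, then the determinization of B\"uchi automata, then a game
\cite{ES84,FLL13}. Safra's determinization can be avoided
\cite{KV05,MS10,EKS20}, at the price of other automata constructions.

We prove the whole theorem from the solution of parity games alone. The
treatment of knowledge (Section~\ref{sec:states}) is not new: it adapts van
der Meyden's $k$-trees \cite{vdM98}, which were applied to branching time in
\cite{SGC06} and are essentially the signatures of \cite{BBM24}. Our
contribution is the argument of Section~\ref{sec:prune}, which selects the
subtree in three short lemmas. Its game labels nodes by sets of truth
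assignments, as in \cite{ES84}, and records witness paths in the labels, as in
\cite{BSK17}. It exploits the backward determinism of temporal evaluation,
which was used for determinization in \cite{MS10}; the description of the
correct evaluation by extremal fixed points is also classical, see
\cite{PW17}. We turn that description into a comparison in one fixed linear
order. The priorities of the game then come from the sizes of images of
composed maps, by a greedy factorization in the spirit of the algebraic
proof of McNaughton's theorem \cite{Col11}.

\section{DEL models}

Let $\Ag$ and $\AP$ be finite sets of agents and of atomic propositions. A
\emph{valuation} is a subset of $\AP$.

\begin{definition}
An \emph{epistemic model} $\cM$ consists of a finite set $W$ of worlds,
relations $R_i\subseteq W\times W$ for $i\in\Ag$, and a valuation $\nu(w)$ for
each world $w$. A \emph{propositional event model} $\cE$ consists of a finite
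set $E$ of events, relations $R^E_i\subseteq E\times E$ for $i\in\Ag$, and
propositional formulas $\pre(e)$ and $\post(e)(p)$ for $e\in E$ and
$p\in\AP$.
\end{definition}

The relations are arbitrary. Events act partially on valuations:
$\nu\cdot e$ is defined when $\nu\models\pre(e)$, and it is then
$\{p\mid\nu\models\post(e)(p)\}$.

\begin{definition}
The \emph{universe} $\cU=\cM\cE^*$ is the following set of words, called
\emph{histories}, with valuations and relations $\sim_i$. Each world is a
history, and $w\sim_i w'$ iff $w\mathrel{R_i}w'$. If $h$ is a history and
$\nu(h)\cdot e$ is defined, then $he$ is a history and
$\nu(he)=\nu(h)\cdot e$. For histories $he$ and $h'e'$,
\[
he\sim_i h'e' \quad\text{iff}\quad h\sim_i h' \text{ and } e\mathrel{R^E_i}e'.
\]
Histories of different lengths are unrelated.
\end{definition}

Thus $\cU$ is the disjoint union of the iterated update products
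$\cM\otimes\cE\otimes\dots\otimes\cE$.

Throughout, $n$ is the length of the input, which includes a list of $\AP$.
We put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$, so that $j$-EXPTIME
means time $\exp_j(n^{O(1)})$.

\section{Trees and \CTLsK}

State formulas $\varphi$ and path formulas $\psi$ of \CTLsK{} are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\opA\psi\mid K_i\varphi,
\qquad
\psi::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid\opX\psi\mid\psi\opU\psi .
\]
The \emph{depth} of a formula is its maximal nesting of knowledge operators.
Formulas of depth $0$ form \CTLs, and state formulas without $\opA$ are
called \emph{epistemic}.

On a tree labelled by valuations, the temporal operators have their standard
meaning. A \emph{path} from a node $x$ is an infinite sequence of nodes that
starts at $x$ and moves to a child at each step. Its \emph{tail} is obtained
by deleting the first node. A path satisfies a state formula if its first
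node does, and $\opX\psi$ if its tail satisfies $\psi$. It satisfies
$\alpha\opU\beta$ if some suffix satisfies $\beta$ and all earlier suffixes
satisfy $\alpha$. A node satisfies $\opA\psi$ if all paths from it satisfy
$\psi$.

As in \cite{AMP14}, knowledge refers to the universe. For a tree
$T\subseteq\cU$ and a history $h\in T$,
\[
T,h\models K_i\varphi \quad\text{iff}\quad
\cU,h'\models\varphi \text{ for all } h'\in\cU \text{ with } h\sim_i h',
\]
where on the right $\varphi$ is evaluated in the full tree of $\cU$ that
contains $h'$.\footnote{The general semantics in \cite{AMP14} is phrased with
relations between words of labels. For the universe $\cM\cE^*$ the relations
are its own relations $\sim_i$ between histories, which we use directly.} In
particular, the truth of $K_i\varphi$ at $h$ does not depend on $T$.

\section{DEL-generated models and finite systems}
\label{sec:states}

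A \emph{system} is a finite set $Q$ of states, each labelled by a set of
atoms, with a partial transition function $(q,e)\mapsto q\cdot e$ from
$Q\times E$ to $Q$. Its \emph{unfolding} from $q$ is the tree of words
$x\in E^*$ for which $q\cdot x$ is defined, where $x$ carries the label of
$q\cdot x$.

We define systems $Q_j$, and a state $\kappa_j(h)\in Q_j$ for every history
$h$, by
\begin{align*}
Q_0&=2^{\AP}, & \kappa_0(h)&=\nu(h),\\
Q_{j+1}&=2^{\AP}\times(2^{Q_j})^{\Ag}, &
\kappa_{j+1}(h)&=\bigl(\nu(h),\,(\{\kappa_j(h')\mid h\sim_i h'\})_{i\in\Ag}\bigr).
\end{align*}
Each state is labelled by its valuation. Events already act on $Q_0$. On
$Q_{j+1}$, the state $(\nu,(X_i)_i)\cdot e$ is defined when $\nu\cdot e$ is,
and it equals $(\nu\cdot e,(X'_i)_i)$, where
\[
X'_i=\{z\cdot e'\mid z\in X_i,\ e\mathrel{R^E_i}e',\ z\cdot e'\text{ defined}\}.
\]

\begin{proposition}\label{prop:states}
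For every history $h$ and event $e$, the word $he$ is a history iff
$\kappa_j(h)\cdot e$ is defined, and then $\kappa_j(he)=\kappa_j(h)\cdot e$.
Hence the subtree of $\cU$ at $h$ is a copy of the unfolding of $Q_j$ from
$\kappa_j(h)$. For fixed $j$, the system $Q_j$ and the states $\kappa_j(w)$,
$w\in W$, can be computed in time $\exp_{j+1}(n^{O(1)})$.
\end{proposition}

\begin{proof}
Both sides of the equivalence say that $\nu(h)\models\pre(e)$. The equation
holds for $j=0$ by definition. Assume it for $j$, and write
$\kappa_{j+1}(h)=(\nu,(X_i)_i)$. The $\sim_i$-successors of $he$ are the
histories $h'e'$ with $h\sim_i h'$ and $e\mathrel{R^E_i}e'$. Their states
$\kappa_j(h'e')=\kappa_j(h')\cdot e'$ make up exactly $X'_i$, which gives the
equation for $j+1$. Finally $|Q_{j+1}|=2^{|\AP|+|\Ag|\,|Q_j|}$, and the
definitions can be evaluated level by level in time polynomial in $n$ and the
number of states.
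\end{proof}

\section{Pruning a finite system}
\label{sec:prune}

A \emph{pruning} from $q$ is a nonempty prefix-closed subset of the unfolding
from $q$. We consider three \emph{modes}, which say what sets $D$ of outgoing
events a node is allowed to keep: any set, any nonempty set, or only the set
of all events defined at its state. In the last mode, called \emph{full}, the
only allowed pruning is the unfolding itself.

\begin{proposition}\label{prop:prune}
Fix a mode. Given a system $Q$ and a \CTLs{} state formula $\varphi$, with
$|E|,|\varphi|\le n$, one can compute in time $(2|Q|)^{2^{O(n)}}$ the set of
states from which some allowed pruning satisfies $\varphi$ at its root, and
for each of them a finite word automaton that accepts such a pruning.
\end{proposition}

We reduce this to a parity game. Two players, Eve and Adam, move a token along
the edges of a finite graph whose vertices have priorities in
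$\{0,\dots,d\}$, $d\ge1$. A player who cannot move loses, and Eve wins an
infinite play if the least priority seen infinitely often is even. The
following is the only result that we import.

\begin{theorem}[\cite{EJ91,Zie98}]\label{thm:parity}
From each vertex of a parity game, one of the players has a positional
winning strategy. For a graph of size $L$, the winners and such strategies
can be computed in time $L^{O(d)}$.
\end{theorem}

\paragraph{Profiles and threads.}
List the $m$ subformulas of $\varphi$, state and path formulas alike, so that
each comes after its own subformulas. Let $V=\{0,1\}^m$ be the set of truth
assignments to this list, ordered lexicographically, and let $N=|V|$. The
\emph{profile} $\prof(\pi)\in V$ of a path $\pi$ in a pruning records which
subformulas $\pi$ satisfies.

For $q\in Q$ and $S\subseteq V$, define $f_{q,S}\colon V\to V$ by computing
$s=f_{q,S}(s')$ along the list:
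\begin{align*}
s(p)&=1 \text{ iff $p$ labels $q$}, &
s(\opA\psi)&=1 \text{ iff every member of $S$ gives $\psi$ the value $1$},\\
s(\neg\alpha)&=\neg s(\alpha), &
s(\alpha\vee\beta)&=s(\alpha)\vee s(\beta),\\
s(\opX\alpha)&=s'(\alpha), &
s(\alpha\opU\beta)&=s(\beta)\vee\bigl(s(\alpha)\wedge s'(\alpha\opU\beta)\bigr).
\end{align*}
Let $x$ be a node of a pruning $T$, let $q_x$ be its state, and let $S^T_x$ be
the set of profiles of the paths of $T$ from $x$. Every such path $\pi$, with
tail $\pi'$, satisfies
\begin{equation}\label{eq:back}
\prof(\pi)=f_{q_x,S^T_x}(\prof(\pi')).
\end{equation}
Moreover the pair $(q_x,S^T_x)$ determines whether $\varphi$ holds at $x$,
because $\varphi$ is a Boolean combination of atoms and formulas $\opA\psi$.
So it is enough to find the pairs $(q,S)$ that occur at roots of allowed
prunings.

Take any sequence $(q_t,S_t)_{t\ge0}$ and put $f_t=f_{q_t,S_t}$. A
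\emph{thread} is a sequence $(s_t)_{t\ge 0}$ in $V$ with $s_t=f_t(s_{t+1})$
for all $t$. Two threads that differ at some time differ at all later times,
so there are at most $N$ threads. One of them is the \emph{true thread}
$\sigma$. It is defined along the list by the same clauses, except that until
has its real meaning: $\sigma_t(\alpha\opU\beta)=1$ iff there is $u\ge t$ with
$\sigma_u(\beta)=1$ and $\sigma_{t'}(\alpha)=1$ for $t\le t'<u$.

\begin{lemma}\label{lem:least}
If $s$ is a thread other than $\sigma$, then $\sigma_t<s_t$ for all large $t$.
\end{lemma}

\begin{proof}
Let $\theta$ be the first formula in the list on which $s$ and $\sigma$ ever
differ. They agree at all times on the earlier formulas, so $\theta$ has the
form $\alpha\opU\beta$. By the clause for until, a disagreement on $\theta$
at time $t$ forces one at time $t+1$. Also $\sigma_t(\theta)=1$ implies
$s_t(\theta)=1$, by applying that clause backwards from the time at which
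$\beta$ holds. So $\sigma_t(\theta)=0$ and $s_t(\theta)=1$ from some time on.
\end{proof}

\paragraph{The game.}
Eve builds a pruning and announces the set of profiles at each node. She also
marks some profiles, to show how those of the parent will be realized. A
position is a triple $(q,S,P)$ with $q\in Q$ and $P\subseteq S\subseteq V$.
There Eve chooses an allowed set $D$ of events defined at $q$, and sets
$P_e\subseteq S_e\subseteq V$ for $e\in D$, such that
\begin{equation}\label{eq:move}
S=f_{q,S}\Bigl(\bigcup_{e\in D}S_e\Bigr)=f_{q,S}\Bigl(\bigcup_{e\in D}P_e\Bigr).
\end{equation}
Adam then chooses $e\in D$, and the next position is $(q\cdot e,S_e,P_e)$. A
player who cannot move loses. In an infinite play $(q_t,S_t,P_t)_{t\ge0}$,
call a thread $s$ \emph{marked} if $s_t\in P_t$ for all large $t$. Eve wins
this play if
\begin{itemize}
\item[(a)] $\sigma_t\in S_t$ for all $t$, and
\item[(b)] no thread other than $\sigma$ is marked.
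\end{itemize}

\begin{lemma}\label{lem:game}
Eve wins from $(q,S,\emptyset)$ iff some allowed pruning $T$ from $q$ has
$S^T_\varepsilon=S$. The event sequences compatible with any winning strategy
form such a pruning.
\end{lemma}

\begin{proof}
Let $T$ be the allowed pruning given by a winning strategy, and let
$(q_x,S_x,P_x)$ be the position reached at the node $x$. A path $\pi$ from $x$
is the end of a unique play. Write $\sigma(\pi)$ for the value at $x$ of the
true thread of that play. We claim that
\[
S_x=\{\sigma(\pi)\mid \pi\text{ is a path of $T$ from }x\}.
\]
The inclusion $\supseteq$ is (a). Conversely, by \eqref{eq:move} each
$s\in S_x$ has a preimage in $P_y\subseteq S_y$ for some child $y$ of $x$.
Repeating this step gives a path $\pi$ from $x$ and a marked thread with value
$s$ at $x$, which we extend back to the root by the maps $f_t$. By (b),
$s=\sigma(\pi)$. Now induction on subformulas gives
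$\sigma(\pi)=\prof(\pi)$ for all paths $\pi$: the claim settles the case
$\opA\psi$, and the other cases hold by the definition of the true thread.
Hence $S_x=S^T_x$ for all $x$.

For the converse, let $T$ be given. Going down from the root, choose for each
node $x$ and each $s\in S^T_x$ one path from $x$ with profile $s$, its
\emph{witness}, so that tails of witnesses are witnesses. This is possible:
by \eqref{eq:back}, the witnesses at $x$ that pass through a child $y$ have
tails with distinct profiles, so $y$ can inherit these tails and choose its
other witnesses freely. Let $P_y$ be the set of profiles of the inherited
tails. Eve follows $T$ and announces $S^T_y$ and $P_y$ for each child $y$.
These moves satisfy \eqref{eq:move}, by \eqref{eq:back}.

In a play along $x_0x_1\cdots$, we have
$\sigma_t=\prof(x_tx_{t+1}\cdots)$, so (a) holds. Let $s$ be a marked thread.
For all large $t$, the witness of $s_{t+1}$ at $x_{t+1}$ is the tail of a
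witness at $x_t$, whose profile must be $f_t(s_{t+1})=s_t$. So for large $t$
the witness of $s_t$ at $x_t$ passes through every later node of the play,
and it is the path $x_tx_{t+1}\cdots$ itself. Thus $s_t=\sigma_t$ for all
large $t$, hence for all $t$, and (b) holds.
\end{proof}

\paragraph{Priorities.}
Fix an infinite play, and let $g_t$ be the partial map obtained by restricting
$f_t$ to $f_t^{-1}(P_t)$. For $t\le u$ put
\[
I_{t,u}=\operatorname{Im}(f_t\circ\dots\circ f_u),\qquad
J_{t,u}=\operatorname{Im}(g_t\circ\dots\circ g_u).
\]
For each $c\in\{1,\dots,2N\}$, cut time into consecutive \emph{$c$-blocks},
starting at time $0$. A $c$-block that starts at $t$ ends at the first
$u\ge t$ with $|I_{t,u}|+|J_{t,u}|\le c$, and the next one starts at $u+1$. If
there is no such $u$, the block never ends. At time $u$, take the least $c$
such that a $c$-block $[t,u]$ ends at $u$; there is one, since $2N$-blocks
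have length one. The \emph{priority} of $u$ is $2c$ if
\[
J_{t,u}\subseteq\{\min I_{t,u}\}\subseteq S_t,
\]
and $2c+1$ otherwise.

\begin{lemma}\label{lem:parity}
Eve wins an infinite play iff the least priority that occurs infinitely often
is even.
\end{lemma}

\begin{proof}
As $u$ grows, $I_{t,u}$ and $J_{t,u}$ decrease, so they stabilize at sets
$I_t$ and $J_t$. By K\"onig's lemma, $I_t$ is the set of values at time $t$ of
all threads, and $J_t$ is the set of values at time $t$ of the threads $s$
with $s_u\in P_u$ for all $u\ge t$. Let $r$ be the number of threads plus the
number of marked threads, so that $1\le r\le 2N$. Then $|I_t|+|J_t|\le r$ for
all $t$.

For all large $t$, distinct threads have distinct values at $t$, and $J_t$
consists of the values of all the marked threads. Hence $|I_t|+|J_t|=r$, and
(b) is equivalent to $J_t\subseteq\{\sigma_t\}$. By \eqref{eq:move} we have
$f_t(S_{t+1})\subseteq S_t$, so once $\sigma$ is outside the sets $S_t$ it
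stays outside. Hence, for all large $t$, (a) is equivalent to
$\sigma_t\in S_t$. Finally $\sigma_t=\min I_t$ for all large $t$, by
Lemma~\ref{lem:least}. Altogether, for all large $t$,
\begin{equation}\label{eq:test}
\text{Eve wins the play}\quad\text{iff}\quad
J_t\subseteq\{\min I_t\}\subseteq S_t .
\end{equation}

If $c<r$, a $c$-block that starts late enough never ends, so only finitely
many $c$-blocks end. On the other hand every $r$-block $[t,u]$ ends, and for
large $t$ it can only end with $I_{t,u}=I_t$ and $J_{t,u}=J_t$. By
\eqref{eq:test}, the least priority that occurs infinitely often is $2r$ if
Eve wins and $2r+1$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prune}]
To compute priorities during a play, it suffices to remember for each $c$ the
set $S_t$ at the start of the current $c$-block and the two compositions so
far, or the fact that a new block is about to start. This memory has
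$2^{O(N^3)}$ values. Add it to the positions, and represent Eve's choices by
intermediate vertices of Adam with priority $4N+1$. By
Lemma~\ref{lem:parity} we obtain a parity game with the same winning plays.

There are $3^N|Q|$ positions and at most $(1+3^N)^{|E|}$ choices for Eve at
each, and $N\le2^n$. So the parity game has size $|Q|\cdot2^{2^{O(n)}}$ and
priorities at most $4N+1$, and Theorem~\ref{thm:parity} solves it in time
$(2|Q|)^{2^{O(n)}}$. By Lemma~\ref{lem:game}, a state $q$ has an allowed
pruning that satisfies $\varphi$ iff Eve wins from some $(q,S,\emptyset)$,
with fresh memory, such that $(q,S)$ makes $\varphi$ true. A positional
winning strategy gives an automaton for the pruning. Its states, all
accepting, are the vertices of Eve that the strategy reaches, and its
transitions are Adam's choices of events.
\end{proof}

\section{Epistemic protocol synthesis}

We begin with planning, which shows how knowledge is evaluated in $Q_j$ and
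needs no game.

\begin{definition}[Propositional epistemic planning]
The input is an epistemic model $\cM$ with a world $w$, a propositional event
model $\cE$, a set $E_0\subseteq E$ and an epistemic formula $\varphi$. A
\emph{plan} is a word $x\in E_0^*$ such that $wx$ is a history that satisfies
$\varphi$. The question is whether a plan exists.
\end{definition}

Decidability is due to \cite{YWL13}. The bound and the automaton below are
from \cite{AMP14}, and the proof is essentially the bounded bisimulation
argument of \cite{YWL13,BBM24}.

\begin{theorem}\label{thm:plan}
For goals of depth at most $k$, propositional epistemic planning is in
$(k+1)$-EXPTIME. A finite word automaton that accepts exactly the plans can be
built within the same time.
\end{theorem}

\begin{proof}
For each subformula $\chi$ of $\varphi$ of depth at most $j\le k$, we compute
$[\chi]_j\subseteq Q_j$ such that, for all histories $h$,
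\begin{equation}\label{eq:sets}
\cU,h\models\chi\quad\text{iff}\quad\kappa_j(h)\in[\chi]_j .
\end{equation}
Atoms are read from the valuation, and negation and disjunction are
complement and union. By the definition of $\kappa_j$, we can take
\begin{equation}\label{eq:K}
[K_i\xi]_j=\{(\nu,(X_a)_{a\in\Ag})\in Q_j\mid X_i\subseteq[\xi]_{j-1}\}.
\end{equation}
By Proposition~\ref{prop:states}, the plans are the words over $E_0$ that lead
in $Q_k$ from $\kappa_k(w)$ to $[\varphi]_k$. Building this automaton and
testing it for emptiness takes time $\exp_{k+1}(n^{O(1)})$.
\end{proof}

We now replace the word by a tree and allow temporal goals.

\begin{definition}[Epistemic protocol synthesis]
The input is an epistemic model $\cM$ with a world $w$, a propositional event
model $\cE$ and a \CTLsK{} state formula $\varphi$. A \emph{protocol rooted in
$w$} is a nonempty set $T\subseteq\cU$ of histories that begin with $w$,
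closed under nonempty prefixes. The task is to decide whether some such
protocol has $T,w\models\varphi$, and if so to produce one.
\end{definition}

One may also want to require that protocols have no leaves. The next theorem
holds with or without this requirement.

\begin{theorem}[\cite{AMP14}]\label{thm:main}
Epistemic protocol synthesis for propositional event models is decidable. For
goals of depth at most $k$ it is in $\max(2,k+1)$-EXPTIME. When a solution
exists, a finite word automaton that accepts one can be built within the same
time.
\end{theorem}

\begin{proof}
Let $\varphi$ have depth at most $k$. By induction on $j\le k$, we compute
sets $[\chi]_j$ that satisfy \eqref{eq:sets} for all state subformulas $\chi$
of depth at most $j$. Replace each outermost subformula $K_i\xi$ of $\chi$ by
a fresh atom, and let this atom label the states in the set \eqref{eq:K}; for
$j=0$ there is nothing to replace. This gives a \CTLs{} formula $\chi'$ over
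$Q_j$. The fresh atom labels $\kappa_j(h)$ iff $K_i\xi$ holds at $h$, whether
in the universe or in any protocol that contains $h$. So by
Proposition~\ref{prop:states}, $\cU,h\models\chi$ iff the unfolding of $Q_j$
from $\kappa_j(h)$ satisfies $\chi'$. Proposition~\ref{prop:prune} in the full
mode therefore computes a suitable set $[\chi]_j$.

Now make the same replacement in $\varphi$, over $Q_k$. By
Proposition~\ref{prop:states}, the protocols rooted in $w$ are the sets
$wT=\{wx\mid x\in T\}$, where $T$ is a pruning from $\kappa_k(w)$, and $wT$
satisfies $\varphi$ iff $T$ satisfies $\varphi'$. One more application of
Proposition~\ref{prop:prune} decides the problem and provides the automaton.
We use the first mode, or the second if leaves are forbidden.

For fixed $k$ there are $O(n)$ applications, each to a system $Q$ with
$\log_2|Q|\le\exp_k(n^{O(1)})$. Each takes time
\[
(2|Q|)^{2^{O(n)}}\;\le\;2^{\,2^{O(n)}\cdot\exp_k(n^{O(1)})}
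\;\le\;\exp_{\max(2,k+1)}(n^{O(1)}). \qedhere
\]
\end{proof}

\section{Discussion}

The proof separates the two terms of the bound. The term $k+1$ counts the
nested sets in $Q_k$. The term $2$ comes from the game, whose cost is doubly
exponential in the formula and, for a fixed formula and event set, polynomial
in the system. The same game evaluates formulas in the universe and selects
the protocol, so no separate model checking procedure is needed.

The hypotheses also have separate roles. Events must be propositional so that
they act on each $Q_j$ without consulting a deeper level. Knowledge must refer
to the universe so that it can be evaluated before the protocol is chosen.
The argument does not apply when knowledge ranges only over the histories of
the protocol, and it does not address whether the bounds are optimal.

\begin{thebibliography}{99}
\small

\bibitem{AMP14} G.~Aucher, B.~Maubert and S.~Pinchinat.
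Automata techniques for epistemic protocol synthesis.
In \emph{Strategic Reasoning (SR 2014)}, EPTCS, 2014. arXiv:1404.0844.

\bibitem{BSK17} R.~Bloem, S.~Schewe and A.~Khalimov.
CTL* synthesis via LTL synthesis. 2017. arXiv:1711.10636.

\bibitem{BA11} T.~Bolander and M.~B. Andersen.
Epistemic planning for single- and multi-agent systems.
\emph{Journal of Applied Non-Classical Logics} 21:9--34, 2011.

\bibitem{BBM24} T.~Bolander, A.~Burigana and M.~Montali.
Depth-bounded epistemic planning. 2024. arXiv:2406.01139.

\bibitem{Col11} T.~Colcombet.
Green's relations and their use in automata theory.
In \emph{LATA}, 2011.

\bibitem{DPS18} G.~Dou\'eneau-Tabot, S.~Pinchinat and F.~Schwarzentruber.
Chain-monadic second order logic over regular automatic trees and epistemic
planning synthesis. In \emph{Advances in Modal Logic} 12, 2018.

\bibitem{EJ91} E.~A. Emerson and C.~S. Jutla.
Tree automata, mu-calculus and determinacy. In \emph{FOCS}, 1991.

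\bibitem{ES84} E.~A. Emerson and A.~P. Sistla.
Deciding full branching time logic.
\emph{Information and Control} 61:175--201, 1984.

\bibitem{EKS20} J.~Esparza, J.~K\v{r}et\'{\i}nsk\'y and S.~Sickert.
A unified translation of linear temporal logic to $\omega$-automata.
\emph{Journal of the ACM} 67(6), 2020.

\bibitem{FLL13} O.~Friedmann, M.~Latte and M.~Lange.
Satisfiability games for branching-time logics.
\emph{Logical Methods in Computer Science} 9(4:5), 2013.

\bibitem{KV05} O.~Kupferman and M.~Y. Vardi.
Safraless decision procedures. In \emph{FOCS}, 2005.

\bibitem{KVW01} O.~Kupferman, M.~Y. Vardi and P.~Wolper.
Module checking. \emph{Information and Computation} 164:322--344, 2001.

\bibitem{MP12} B.~Maubert and S.~Pinchinat.
Uniform strategies. Inria Research Report 8144, 2012. arXiv:1212.0526.

\bibitem{vdM98} R.~van der Meyden.
Common knowledge and update in finite environments.
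\emph{Information and Computation} 140:115--157, 1998.

\bibitem{MS10} A.~Morgenstern and K.~Schneider.
Exploiting the temporal logic hierarchy and the non-confluence property for
efficient LTL synthesis. In \emph{GandALF}, EPTCS 25:89--102, 2010.

\bibitem{PW17} S.~Preugschat and T.~Wilke.
Backward deterministic and weak alternating $\omega$-automata.
2017. arXiv:1701.01971.

\bibitem{SGC06} N.~V. Shilov, N.~O. Garanina and K.-M. Choe.
Update and abstraction in model checking of knowledge and branching time.
\emph{Fundamenta Informaticae} 72, 2006.

\bibitem{YWL13} Q.~Yu, X.~Wen and Y.~Liu.
Multi-agent epistemic explanatory diagnosis via reasoning about actions.
In \emph{IJCAI}, 2013.

\bibitem{Zie98} W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on
infinite trees. \emph{Theoretical Computer Science} 200:135--183, 1998.

\end{thebibliography}
\end{document}
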